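\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\col}{\operatorname{col}}
\allowdisplaybreaks

\begin{document}
\title{Sampled-data control of nonstandard singularly perturbed parabolic systems with an unknown time-varying small parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the fast dynamics of a singularly perturbed (SP) system need dynamic compensation, the usual designs put the SP parameter $\eps$ inside the controller, in its observer and in its fast sampling clock. We show that $\eps$ need not be known. We consider linear SP parabolic systems, standard or not, with compact resolvents and finitely many actuators and sensors. We prove that three properties are equivalent: the fast system and the slow descriptor system are stabilizable and detectable; some family of causal controllers, each of which knows $\eps$, achieves exponential input-to-state stability uniformly in small constant $\eps$; one finite-dimensional event-triggered controller with zero-order hold achieves it for all sufficiently small positive functions $\eps(t)$ with locally integrable reciprocal. No lower bound on $\eps(t)$ and no bound on its variation are needed. The main step is an output feedback for unstable linear plants that uses level crossings and peak values of the output, but no clock. We also give a condition, met by a known reaction-diffusion example, under which every fixed proper linear time-invariant controller fails. The results concern existence: we give no numerical bound on $\eps$ and no minimum inter-event time.
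\end{abstract}

\begin{IEEEkeywords}
Distributed parameter systems, singularly perturbed systems, boundary control, event-triggered control, input-to-state stability.
\end{IEEEkeywords}

\section{Introduction}
Singularly perturbed (SP) parabolic systems describe diffusing quantities that relax at very different rates, such as temperature and velocity in a convection loop \cite{VK}. The ratio $\eps$ of the time scales is often poorly known and may change during operation. A basic aim of SP control is therefore to find one controller that works for all small $\eps$ \cite{KKO}.

For SP ODE systems, this aim can be reached if the fast system is stable \cite{Vid} or is stabilized by a static gain \cite{FS}. Otherwise the fast system needs dynamic compensation, and the two-time-scale compensators of \cite{Kh87} contain $\eps$. So do the controller and the fast transmission clock in the networked design of \cite{WMN}. Nonstandard systems, whose fast operator is not invertible, were treated in \cite{Kh89}. A constant $\eps$ was estimated from the state and its derivative in \cite{MSN}.

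For SP PDE systems, the backstepping designs of \cite{VK,Krs} rely on a stable boundary layer. Recently, Wang and Fridman \cite{WF} stabilized two coupled 1D reaction-diffusion equations with unstable or nonstandard fast dynamics by finite-dimensional sampled-data output feedback, and gave LMIs for the admissible $\eps$. Their gains are independent of $\eps$. However, their observer is itself an SP system with the same $\eps$ as the plant, and their fast control sampling intervals are proportional to $\eps$. Thus $\eps$ must be known and constant. The overshoot in their stability estimate also depends on $\eps$. This raises two questions: which SP systems can be stabilized uniformly in $\eps$, and does the controller have to know $\eps$?

If $\eps(t)$ is unknown and arbitrary, the controller's clock gives no upper bound on the time that has elapsed for the fast dynamics. Stabilization under bounded clock offsets was studied in \cite{WOH}, the information carried by timing in \cite{KFR}, and the role of clocks in open-loop control in \cite{LE}. Switching adaptive control covers unknown time-invariant plants, either without a uniform transient bound \cite{Mar} or for compact families \cite{FB}. Here the speed $1/\eps(t)$ is neither bounded nor constant.

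In this paper, we answer both questions for linear SP parabolic systems with compact resolvents and finitely many inputs and outputs. All plant data other than $\eps$ are assumed known. Our contributions are the following:
\begin{itemize}
\item We prove that exponential input-to-state stability (ISS) can be achieved by output feedback, uniformly in small $\eps$, if and only if the fast system and the slow descriptor system are stabilizable and detectable (Theorem~\ref{thm2}).
\item Under the same conditions, we construct one finite-dimensional sampled-data controller that achieves it for all admissible $\eps(t)$ below a sufficiently small bound. To our knowledge, this is new even for ODEs. It is based on a clock-free output feedback for the fast system (Theorem~\ref{thm1}).
\item We show that a proper linear time-invariant (LTI) controller cannot do this in general, even for constant $\eps$. Every such controller fails for the nonstandard example of \cite{WF}, whereas ours stabilizes it with one actuator and one sensor.
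\end{itemize}
Unlike \cite{WF}, we do not give numerical bounds, and our constants may be very large.

The construction uses several known ideas: peak values of the output, as in second-order sliding modes \cite{BFU}; stabilization of an orbit through its return map \cite{OGY}; level-crossing sampling \cite{KB}; a zooming variable \cite{BL,LN}; and a search through candidate controllers \cite{Mar,FB}.

\textit{Notations:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for Hilbert space and operator norms, and $\mathcal L(H,\mathcal X)$ for the bounded operators from $H$ to $\mathcal X$. Spaces are real and are complexified in spectral statements. A dot means $\mathrm d/\mathrm dt$, and a prime means the derivative in the fast time $\tau$. The constant $c$ may change from line to line.

\section{Problem formulation and necessary conditions}\label{sec2}
We first outline the argument. This section defines the problem and identifies two obstructions. In Section~\ref{sec3}, we contract the fast state without a clock, and then remove the need to know its size and its quasi-steady value. In Section~\ref{sec4}, we add a slow compensator and close the loop by a small-gain argument. Proofs of the lemmas and of the two obstructions are in the Appendix.

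\subsection{Problem formulation}
We study the system
\begin{equation}\label{plant}
\begin{split}
\dot z&=A_{11}z+A_{12}v+B_1u+f_1,\qquad z(0)=z_0,\\
\eps(t)\dot v&=A_{21}z+A_{22}v+B_2u+f_2,\qquad v(0)=v_0,\\
y&=C_1z+C_2v+f_3 .
\end{split}
\end{equation}
For $i=1,2$, the operator $A_{ii}$ has compact resolvent and generates an analytic semigroup on a Hilbert space $\mathcal X_i$. The state spaces are $H_i=\mathcal D((\lambda I-A_{ii})^a)$, where $0\le a<1$ and $\lambda$ is large. We assume
\[
A_{12}\in\mathcal L(H_2,\mathcal X_1),\quad A_{21}\in\mathcal L(H_1,\mathcal X_2),\quad B_i\in\mathcal L(\mathbb R^{n_u},\mathcal X_i),\quad C_i\in\mathcal L(H_i,\mathbb R^{n_y}).
\]
The disturbance $f=(f_1,f_2,f_3)$ is continuous with values in $\mathcal X_1\times\mathcal X_2\times\mathbb R^{n_y}$. States are measured in $H_i$ and forcing terms in $\mathcal X_i$. This setting covers ODEs. It also covers reaction-diffusion systems on smooth bounded domains of any dimension, with $H_i=L^2$ and Neumann ($a=\frac12$) or Dirichlet ($\frac34<a<1$) actuators.

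A measurable function $\eps(t)>0$ is \emph{admissible} if the fast time $\tau(t)=\int_0^t\mathrm ds/\eps(s)$ is finite for all $t$. Solutions are mild, with the second equation written in the time $\tau$. For locally bounded $u$, the usual contraction argument gives a unique global solution, continuous in $H_1\times H_2$.

We use the following facts \cite[Ch.~1]{Hen}. Let $A$ be $A_{ii}$ plus an element of $\mathcal L(H_i,\mathcal X_i)$. Then $A$ has compact resolvent, generates an analytic semigroup, defines the same space $H_i$, and has finitely many eigenvalues in each right half-plane. If $Q$ is the spectral projection for $\Rea s<-\beta$, then for some $\beta'>\beta$
\begin{equation}\label{smooth}
\|\ee^{At}Q\|_{H_i\to H_i}+t^a\|\ee^{At}Q\|_{\mathcal X_i\to H_i}\le c\ee^{-\beta't},\qquad
\|(\ee^{Ar}-I)\ee^{At}Q\|_{\mathcal X_i\to H_i}\le cr^\vartheta t^{-a-\vartheta}\ee^{-\beta't},
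\end{equation}
where $t>0$, $0\le r\le1$ and $\vartheta=(1-a)/2$. For $t\ge1$, each time derivative of $\ee^{At}Q$ also satisfies the first bound.

Let $\mathbf A=(A_{ij})$, $\mathbf B=\col\{B_1,B_2\}$, $\mathbf C=[C_1,C_2]$ and $\mathbf E=\mathrm{diag}\{I,0\}$. Stabilizability and detectability of the fast system and of the slow descriptor system are the Hautus conditions
\begin{itemize}
\item[(F)] $[sI-A_{22},\,B_2]$ is onto and $\col\{sI-A_{22},C_2\}$ is injective for $\Rea s\ge0$;
\item[(S$_\delta$)] $[s\mathbf E-\mathbf A,\,\mathbf B]$ is onto and $\col\{s\mathbf E-\mathbf A,\mathbf C\}$ is injective for $\Rea s\ge-\delta$,
\end{itemize}
with $\delta=0$. The operator $A_{22}$ need not be stable or invertible.

Our objective is the ISS estimate
\begin{equation}\label{ISS}
\|z(t)\|+\|v(t)\|+|u(t)|\le M\ee^{-\delta t}(\|z_0\|+\|v_0\|+\mu_0)+M\sup_{[0,t]}\|f\|,\qquad t\ge0,
\end{equation}
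with $M,\delta>0$ independent of $\eps$. The number $\mu_0>0$ accounts for the initial state of the controller.

\begin{definition}
A \emph{controller} is any deterministic causal map from $y$ to $u$. It \emph{achieves} \eqref{ISS} if, for all $z_0,v_0,f$, the closed loop has a solution on $[0,\infty)$ and every solution satisfies \eqref{ISS}.
\end{definition}

A \emph{weight} is a positive nonincreasing function $W$ such that $\ee^{\delta t}W(t)$ is nondecreasing. On an interval $[0,t_*]$, we write $[\phi]=\sup_{[0,t_*]}\|\phi\|/W$. If $A$ has its spectrum in $\Rea s<-\delta$, then by \eqref{smooth} solutions of $\dot x=Ax+\phi$ satisfy
\begin{equation}\label{filter}
[x]\le c\big(\|x(0)\|/W(0)+[\phi]\big).
\end{equation}
The same holds for $\eps\dot x=Ax+\phi$ if $A$ is exponentially stable, $\eps\le h$ and $\delta h$ is small, because then $W(s)\le\ee^{\delta h(\tau(t)-\tau(s))}W(t)$ for $s\le t$. The constant is independent of $\eps,h,W$ and $t_*$.

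\subsection{Two obstructions}
The first obstruction applies to all controllers, including those that know $\eps$.

\begin{proposition}\label{prop1}
Let $M,\delta,\mu_0>0$ be fixed. If for every small enough constant $\eps$ some controller achieves \eqref{ISS}, then (F) and (S$_0$) hold.
\end{proposition}

The second applies to LTI controllers that do not know $\eps$. It is an SP form of the parity interlacing property of \cite{YBL}.

\begin{proposition}\label{prop2}
Suppose that $C_2(\sigma_-I-A_{22})^{-1}B_2=0$ for some $\sigma_->0$ in the resolvent set of $A_{22}$, and that $A_{22}$ has an odd number of eigenvalues in $(\sigma_-,\infty)$, counted with algebraic multiplicity. Let $\mathcal K(s)$ be a real matrix function that is continuous and bounded for large real $s$. Then for every small enough constant $\eps$ there is a real $s\ge\sigma_-/\eps$ at which
\begin{equation}\label{pencil}
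s\,\mathrm{diag}\{I,\eps I\}-\mathbf A-\mathbf B\mathcal K(s)\mathbf C
\end{equation}
has a nontrivial kernel.
\end{proposition}

For such a plant, every fixed proper LTI controller, of finite or infinite order, leaves a closed-loop mode that grows at least like $\ee^{\sigma_-t/\eps}$.

\section{Clock-free control of the fast system}\label{sec3}
A static gain needs no clock. We use one to make the fast operator invertible and to reduce to a scalar channel, as is classical for ODEs \cite{DW}.

\begin{lemma}\label{lem1}
Under (F), there are a matrix $F$ and vectors $\mathbf b,\mathbf c$ such that
\begin{equation}\label{triple}
A=A_{22}+B_2FC_2,\qquad B=B_2\mathbf b,\qquad C=\mathbf c^{\mathrm T}C_2
\end{equation}
satisfy (F) and $A$ is invertible.
\end{lemma}

\subsection{Replacing time by output levels}\label{sec3A}
In Subsections \ref{sec3A} and \ref{sec3B}, we consider a single-input single-output system of the above class, with state space $H$, in the fast time:
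\begin{equation}\label{fast}
x'=Ax+B(w+d),\qquad \eta=Cx+n .
\end{equation}
Here $w$ is the control, $d$ is measurable, $n$ is right-continuous, and $D=\sup|d|+\sup|n|$. The impulse response $g(\tau)=C\ee^{A\tau}B$ is analytic for $\tau>0$. We assume that $A$ is invertible and that one of two cases holds.

\emph{Case I:} $(A,B,C)$ is a minimal finite-dimensional system of positive order.

\emph{Case II:} $(A,B,C)$ satisfies (F), $A$ has an eigenvalue in $\Rea s\ge0$, and $g$ is not an exponential polynomial.

\begin{definition}
A \emph{routine} is a finite list of instructions, executed in order, of three types: set $w$ to a given value; wait until $\eta$ is at least (or at most) a given level; record the supremum (or infimum) of $\eta$ between the ends of two given waits. Values and levels may be affine functions of earlier records.
\end{definition}

A routine is causal and commutes with increasing changes of time. Hence it acts on $\eps(t)\dot x=Ax+B(w+d)$ exactly as on \eqref{fast}.

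A \emph{schedule} consists of an initial state and finitely many stages, each with a positive duration and a constant input value. Its trajectory is computed with $d=0$. It is \emph{regular} if $Cx$ has a nonzero left derivative at the end of each stage. Regularity persists under small changes of the initial state and the values. A regular schedule can be followed without a clock.

\begin{lemma}\label{lem2}
For each regular schedule there are $r,L>0$ with the following property. Take a \emph{reference} schedule with the same durations, whose initial state and values are within $r$ of the given ones. Let $e$ be $D$ plus the distance from $x(0)$ to the reference initial state. There is a routine, with values and levels affine in the reference data, that for $e\le r$ applies the reference values in order, each for a time within $Le$ of its duration, and stops within $Le$ of the reference end state. The last level of each stage is the reference output at the end of that stage.

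For a one-stage schedule and finitely many open subintervals of the stage, $r$ and the routine can be chosen so that some wait ends in each subinterval.
\end{lemma}

In Case II, let $P_+$ be the spectral projection of $A$ for $\Rea s\ge0$. Choose $\omega,\sigma>0$ so that the first two bounds below hold. Let $P$ be the spectral projection for $\Rea s\ge-\omega-4\sigma$, and let $Q=I-P$. Then
\begin{equation}\label{rates}
\|\ee^{A\tau}\|\le c\ee^{\omega\tau},\qquad\|\ee^{A\tau}(I-P_+)\|\le c\ee^{-2\sigma\tau},\qquad\|\ee^{A\tau}Q\|\le c\ee^{-(\omega+4\sigma)\tau}.
\end{equation}
In Case I, put $P_+=P=I$ and $Q=0$. In both cases, the system restricted to $H_+=P_+H$ is minimal. Let $\mathcal R\subset PH$ be the reachable subspace of $(A,PB)$. It is finite-dimensional and $A$-invariant, so $H_+=P_+\mathcal R\subset\mathcal R$.

\begin{lemma}\label{lem3}
Let $x_0,x_1\in\mathcal R$, with $CAx_1\neq0$ in Case I. There is a regular schedule from $x_0$ whose end state $x$ satisfies $Px=x_1$. Moreover, $P\Gamma$ is onto $\mathcal R$, where $\Gamma$ maps a vector of input values to the state reached from $0$ with the durations of this schedule.
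\end{lemma}

\subsection{A contracting cycle}\label{sec3B}
We drive the plant along a known oscillation that is much larger than the unknown initial state. Its levels serve as a clock, and its peaks reveal the deviation from it. We then let the oscillation shrink. The construction has four steps.

\emph{Step 1: A free motion with enough peaks.} Let $\ell=\dim H_+$. The functions $C\ee^{A\tau}x$, $0\ne x\in H_+$, are nonzero solutions of one scalar linear ODE of order $\ell$. On a short enough interval $[-\tau_*,0]$, such a solution has at most $\ell-1$ zeros, counted with multiplicity \cite{Cop}. Fix $-\tau_*<\tau_1<\dots<\tau_{\ell-1}<0$ and choose $0\ne p\in H_+$ with
\begin{equation}\label{p}
C\ee^{A\tau_i}Ap=0,\qquad i=1,\dots,\ell-1 .
\end{equation}
Since $Ap\ne0$, these zeros are simple and $CAp\neq0$. The same count of zeros shows that for each $m\in\mathbb R^{\ell-1}$ there is a unique $\Lambda m\in H_+$ with $C\ee^{A\tau_i}\Lambda m=m_i$ and $C\Lambda m=0$. By \eqref{p},
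\begin{equation}\label{recon}
\Lambda\col\{C\ee^{A\tau_i}\xi\}_{i=1}^{\ell-1}=\xi-\frac{C\xi}{CAp}Ap,\qquad\xi\in H_+ .
\end{equation}
For $\ell=1$, both sides are zero.

\emph{Step 2: The nominal cycle.} We construct $\bar x\in H$, $\nu\in(0,1)$ and a regular schedule from $\bar x$ to $\nu\bar x$. It consists of a \emph{free stage}, with $w=0$ and duration $T>\tau_*$, and a \emph{steering part}, with values $\nu w_T$ and total duration $S$. Below, $\Gamma$ refers to the steering part, and $G$ is a right inverse of $P\Gamma$ on $\mathcal R$.

In Case I, fix $T$ with $CA\ee^{-AT}p\neq0$. Put $\nu=\frac12$ and $\bar x=\nu\ee^{-AT}p$. Take the durations and $w_T$ from Lemma~\ref{lem3} with $x_0=p$, $x_1=\bar x$.

In Case II, take the durations and values $w^\circ$ from Lemma~\ref{lem3} with $x_0=p$, $x_1=0$. This schedule does not depend on $T$. For large $T$, put
\[
\nu=\ee^{-\sigma T},\qquad x_T=\nu\ee^{-AT}p\in H_+,\qquad w_T=w^\circ+Gx_T .
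\]
Since $\ee^{-AT}$ grows at most polynomially on $H_+$, we have $x_T\to0$ and $w_T\to w^\circ$ as $T\to\infty$. Starting from $x_T+q$ with $q\in QH$, the free stage ends at $\nu p+\ee^{AT}q$, and the cycle ends at
\[
\nu\big(x_T+\Phi(q)\big),\qquad \Phi(q)=Q\Gamma w_T+\nu^{-1}\ee^{A(S+T)}q .
\]
By \eqref{rates}, $\Phi$ is a $\frac12$-contraction for large $T$, and its fixed point $q_T$ is bounded in $T$. Put $\bar x=x_T+q_T$. Uniformly for bounded $q$ and $\tau\in[-\tau_*,0]$,
\begin{equation}\label{nominal}
\nu^{-1}\ee^{A(T+\tau)}(x_T+q)=\ee^{A\tau}p+O(\nu^3\ee^{-\omega T}),
\end{equation}
and likewise for two derivatives in $\tau$. Hence, for large $T$, the cycle from $x_T+q$ is regular for all $q$ in a given bounded set.

In both cases,
\begin{equation}\label{reach}
\text{there are regular schedules from $0$ that end arbitrarily close to $\bar x$.}
\end{equation}
In Case I, this is Lemma~\ref{lem3}. In Case II, apply Lemma~\ref{lem3} with $x_0=x_1=0$ and change the values by $O(\|x_T\|)$. For large $T$, this gives a regular schedule from $0$ to $x_T+q^0$, with $q^0\in QH$ bounded in $T$. Append $k$ cycles, scaled by $1,\nu,\dots,\nu^{k-1}$, and divide the whole schedule by $\nu^k$. The result is regular, since the iterates $\Phi^k(q^0)$ are bounded in $k$ and $T$. It ends at $x_T+\Phi^k(q^0)$, which tends to $\bar x$.

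\emph{Step 3: Feedback from the peaks.} By \eqref{p} and \eqref{nominal}, the nominal output $C\ee^{A\tau}\bar x$ has nondegenerate extrema at times $\bar\tau_i=T+\tau_i+O(\nu^3\ee^{-\omega T})$. In Case I, $\bar\tau_i=T+\tau_i$. The \emph{cycle routine} has two parts.
\begin{enumerate}
\item Follow the free stage from $\bar x$ by Lemma~\ref{lem2}, with waits ending shortly before and shortly after each $\bar\tau_i$. Record the corresponding peak of $\eta$ between them. Let $m_i$ be this record minus $C\ee^{A\bar\tau_i}\bar x$.
\item Follow the steering part by Lemma~\ref{lem2}, scaled by $\nu$, with reference initial state $\ee^{AT}\bar x+\Lambda m$ and reference values $\nu w_T-G\ee^{AS}\Lambda m$.
\end{enumerate}
The reference trajectory of the second part ends at
\begin{equation}\label{refend}
\nu\bar x-Q\Gamma G\ee^{AS}\Lambda m .
\end{equation}
In Case II, this reference, divided by $\nu$, is close to the fixed schedule $(p,w^\circ)$ when $T$ is large and $m/\nu$ is small. We apply Lemma~\ref{lem2} to that fixed schedule, so the constant $L$ of the second part is independent of $T$.

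Introduce the equivalent norm $\|x\|_*=\|Px\|+\nu^2\ee^{-\omega T}\|Qx\|$ (in Case I, $\|x\|_*=\|x\|$). Let $x(0)=\bar x+\tilde x$ and $e=\|\tilde x\|_*$, where $e$ and $D$ are small depending on $T$. We write $\approx$ for equality up to an error bounded by
\[
c\nu^2e+c_T(e^2+D),
\]
where $c$ is independent of $T$. In Case I, all the relations $\approx$ below hold with $c=0$.

Put $\xi=\ee^{AT}P_+\tilde x$. In Case II, \eqref{rates} gives $\|\xi\|\le c\ee^{\omega T}e$. In both cases,
\begin{equation}\label{xi}
\ee^{A(T+\tau)}\tilde x\approx\ee^{A\tau}\xi,\qquad\tau\in[-\tau_*,0].
\end{equation}
During the free stage, $\eta$ differs from $C\ee^{A\tau}(\bar x+\tilde x)$ by at most $c_TD$. A smooth perturbation of size $e$ changes a nondegenerate extremal value by its own value at the extremum, up to $c_Te^2$. Therefore
\begin{equation}\label{peaks}
m_i\approx C\ee^{A\bar\tau_i}\tilde x\approx C\ee^{A\tau_i}\xi .
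\end{equation}
By Lemma~\ref{lem2}, the free stage ends at a time $T+\Delta$ with $|\Delta|\le c_T(e+D)$. Since $Cx$ is continuous, $|Cx(T+\Delta)-C\ee^{AT}\bar x|\le D$. Taylor's formula gives $\Delta=-C\ee^{AT}\tilde x/(CA\ee^{AT}\bar x)$ up to $c_T(e^2+D)$. Using first \eqref{nominal}, \eqref{xi} and then \eqref{recon}, \eqref{peaks}, we obtain
\[
x(T+\Delta)-\ee^{AT}\bar x\approx\ee^{AT}\tilde x-\frac{C\ee^{AT}\tilde x}{CA\ee^{AT}\bar x}A\ee^{AT}\bar x\approx\xi-\frac{C\xi}{CAp}Ap\approx\Lambda m .
\]
Thus the steering part starts $\approx$ at its reference initial state, and by Lemma~\ref{lem2} it ends $\approx$ at \eqref{refend}. The last term of \eqref{refend} vanishes in Case I. In Case II, it lies in $QH$ and has norm at most $c\ee^{\omega T}e+c_T(e^2+D)$. By the choice of $\|\cdot\|_*$, the end state $x^+$ satisfies
\[
\|x^+-\nu\bar x\|_*\le c\nu^2e+c_T(e^2+D).
\]
In Case II, we now fix $T$ so large that Step 2 applies and $c\nu\le\frac12$. In both cases there are then $r_1,\kappa_1>0$ such that
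\begin{equation}\label{cycle}
\|x(0)-\bar x\|_*\le r_1,\quad D\le\kappa_1\quad\Longrightarrow\quad\|\nu^{-1}x^+-\bar x\|_*\le r_1 .
\end{equation}

\emph{Step 4: Entering and shrinking the cycle.} By \eqref{reach} and Lemma~\ref{lem2}, there are $r_0>0$ and a routine that, for $\|x(0)\|\le r_0$ and $D\le r_0$, ends within $r_1$ of $\bar x$ in $\|\cdot\|_*$. Append $k$ cycle routines, scaled by $1,\nu,\dots,\nu^{k-1}$. If also $D\le\nu^k\kappa_1$, then by \eqref{cycle} the final state satisfies $\|x\|_*\le\nu^k(\|\bar x\|_*+r_1)$. Choose $k$ so that this implies $\|x\|\le r_0/2$. The durations, inputs and outputs of these finitely many stages are uniformly bounded. Rescaling by $1/r_0$, we arrive at the following result.

\begin{theorem}\label{thm1}
Consider \eqref{fast} with $A$ invertible, in Case I or Case II. There exist a routine and constants $\kappa\in(0,1)$, $K>0$, $T_0\in\mathbb N$ with the following property. If $\|x(0)\|\le1$ and $|d|,|n|\le\kappa$, then the routine stops at a fast time in $(0,T_0)$, the bounds $|w|,|\eta|<K$ hold up to and including that time, and the final state satisfies $\|x\|\le\frac12$.
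\end{theorem}

\begin{remark}
Let $d=n=0$ and let a bound $\|x(0)\|\le\mu$ be known. Repeating the routine at the scales $\mu,\mu/2,\mu/4,\dots$ gives $\|x\|\le c\mu2^{-\tau/T_0}$. This feedback uses no time measurement at all, so it works whatever the speed of the plant.
\end{remark}

\subsection{Unknown size and unknown output offset}
In the SP system, no bound on the fast state is known. Moreover, the fast state must settle at an unknown quasi-steady value, which adds a slowly varying offset $o$ to the output. With \eqref{triple}, we therefore consider
\begin{equation}\label{offset}
\eps\dot x=Ax+B(w+d),\qquad\eta=Cx+o+n,\qquad x(0)=0,\quad o(0)=0,
\end{equation}
where $o$ is locally Lipschitz and $\eta$ is a right-continuous step function. The initial state of the plant will later be absorbed in $d$ and $n$. Let $\eps\le h$. We allow a slow clock with \emph{ticks} at $h,2h,\dots$. Between two ticks, at least one unit of fast time elapses, with no upper bound.

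We construct a \emph{supervisor} that generates $w$ from $\eta$. It keeps a scale $\mu$ and an offset estimate $\hat o$, initially $\mu_0>0$ and $0$. If $A$ is exponentially stable, it just sets $w=0$ and halves $\mu$ at each tick, and Proposition~\ref{prop3} below follows from \eqref{filter}.

Suppose that $A$ is not exponentially stable. Then $g\not\equiv0$, since the part of the system in $\Rea s\ge0$ is minimal and the rest decays. As $x(0)=0$, the signal $Cx$ depends on the realization only through $g$. If $g$ is an exponential polynomial, we replace $(A,B,C)$ by a minimal realization. Its eigenvalues are eigenvalues of the original $A$, so they are nonzero. Theorem~\ref{thm1} now applies in either case.

On $H\times\mathbb R$ with the maximum norm, let $A_e=\mathrm{diag}\{A,0\}$, $B_e=\col\{B,0\}$, $C_e=[C,1]$ and $\mathbf j=\col\{0,1\}$. Since $A$ is invertible, $(A_e,C_e)$ is detectable. Choose $L_e$ so that $A_L=A_e-L_eC_e$ is exponentially stable. For the analysis only, introduce the observer
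\[
\eps\dot\Xi=A_L\Xi+B_ew+L_e\eta,\qquad\Xi(0)=0 .
\]
Since $A_L\mathbf j=-L_e$, there are $M_0\ge1$ and $\sigma_0>0$ such that for every constant $\bar o$ and $s\le t$,
\begin{equation}\label{obs}
\|\Xi(t)-\bar o\mathbf j\|\le M_0\ee^{-\sigma_0(t-s)/h}\|\Xi(s)-\bar o\mathbf j\|+M_0\sup_{[s,t)}\big(|w|+|\eta-\bar o|\big).
\end{equation}
Choose, in this order:
\begin{itemize}
\item a power $R_0<1$ of two with $2KM_0R_0\le\frac14$;
\item points $\chi_1,\dots,\chi_N\in[-2,2]$, including $0$, such that each point of $[-2,2]$ is within $\kappa R_0/2$ of one of them;
\item powers of two $R_1=4$ and $R_{i+1}\ge M_0(1+2K)R_i+4$, $i=1,\dots,N$;
\item $T_1\in\mathbb N$ with $M_0\ee^{-\sigma_0T_1}R_{N+1}\le\frac14$.
\end{itemize}
The supervisor operates in runs, trials and rounds.

\emph{Run.} A run at scale $r$ with center $\bar o$ feeds $(\eta-\bar o)/r$ to the routine of Theorem~\ref{thm1} and multiplies its output by $r$. It is \emph{aborted} as soon as $|\eta-\bar o|\ge Kr$, or a value $|w|\ge Kr$ is requested, or $T_0+1$ ticks have occurred after its start. It also counts as aborted if it stops at its starting instant. Otherwise it is \emph{completed}.

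\emph{Trial.} Trial $i$ uses the center $o_i=\hat o+\chi_i\mu$. It makes runs at the scales $R_i\mu,R_i\mu/2,\dots,R_0\mu$, and then repeats runs at scale $R_0\mu$. It fails as soon as a run is aborted. It succeeds when a run is completed after at least $T_1+1$ ticks have occurred at scale $R_0\mu$.

\emph{Round.} A round performs trials $1,\dots,N$ in order, with $\mu$ and $\hat o$ fixed. If trial $i$ succeeds, the round ends with $\hat o\leftarrow o_i$ and $\mu\leftarrow\mu/2$. If all trials fail, it ends with $\mu\leftarrow R_{N+1}\mu$. The next round starts at once.

A round lasts at most $T_2h$ for a fixed $T_2$, and a successful round lasts at least $h$. Hence
\begin{equation}\label{floor}
|w(t)|\le KR_N\mu(t),\qquad\mu(t)\ge\mu_02^{-t/h}.
\end{equation}

We claim that, whatever $d,n,o$ are, at the start of each round
\begin{equation}\label{inv}
\|\Xi-\hat o\mathbf j\|\le\mu .
\end{equation}
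This holds at $t=0$. Suppose that trial $i$ starts with $\|\Xi-\hat o\mathbf j\|\le(R_i-2)\mu$, as \eqref{inv} guarantees for $i=1$. By \eqref{obs}, $\|\Xi-o_i\mathbf j\|\le M_0(1+2K)R_i\mu$ throughout the trial, so $\|\Xi-\hat o\mathbf j\|\le(R_{i+1}-2)\mu$. By induction on $i$, \eqref{inv} is restored if all trials fail. If trial $i$ succeeds, apply \eqref{obs} to its part at scale $R_0\mu$, which lasts at least $T_1h$. At its end,
\[
\|\Xi-o_i\mathbf j\|\le M_0\ee^{-\sigma_0T_1}R_{N+1}\mu+2KM_0R_0\mu\le\mu/2 .
\]
This proves the claim.

Now let $|d|,|n|,h|\dot o|\le W$ for a weight $W$, and let $\mu_0\le W(0)$. The error $\col\{x,o\}-\Xi$ starts at zero and is governed by $A_L$ with forcing $B_ed+\eps\dot o\mathbf j-L_en$. By \eqref{filter}, its norm is at most $c_0W$ if $\delta h$ is small. Let round $k$ start at time $s_k$ with scale $\mu_k$, and suppose that
\begin{equation}\label{large}
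\mu_k\ge c_1W(s_k),\qquad c_1=\max\{c_0,\,2(T_2+1)/(\kappa R_0)\}.
\end{equation}
By \eqref{inv}, $|o(s_k)-\hat o|\le2\mu_k$. Hence $|o(s_k)-o_i|\le\kappa R_0\mu_k/2$ for some $i$. Throughout the round,
\[
|d|\le\kappa R_0\mu_k,\qquad|o-o_i+n|\le\kappa R_0\mu_k/2+(T_2+1)W(s_k)\le\kappa R_0\mu_k .
\]
If trial $i$ is reached, it starts with $\|x\|\le(R_i-2)\mu_k+c_0W\le R_i\mu_k$. By Theorem~\ref{thm1}, each of its runs starts with $\|x\|$ at most its scale, and none is aborted. Here we use that $T_0+1$ ticks take at least $T_0$ units of fast time. Thus a round satisfying \eqref{large} cannot fail, and in all cases
\[
\mu_{k+1}\le\max\{\mu_k/2,\ R_{N+1}c_1W(s_k)\}.
\]
If $\ee^{\delta hT_2}\le2$, then $W$ decreases by at most a factor of $2$ during a round. By induction, $\mu_k\le2R_{N+1}c_1W(s_k)$. Hence $\mu$, $w$ and $x$ are bounded by $cW$. If the realization was replaced, this bounds $w+d$ and $Cx$ for the original one. A stabilizing output injection and \eqref{filter} then bound its state. We have proved the following.

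\begin{proposition}\label{prop3}
Consider \eqref{offset} with the triple of Lemma~\ref{lem1}, under the supervisor. There are $c,\lambda_0>0$, depending only on this triple, with the following property. If $\eps\le h$, $\delta h\le\lambda_0$, $\mu_0\le W(0)$, and $|d|,|n|,h|\dot o|\le W$ on $[0,t_*]$ for a weight $W$, then $\mu+|w|+\|x\|\le cW$ on $[0,t_*]$.
\end{proposition}

\section{Sampled-data control of the SP system}\label{sec4}
\subsection{Finite-dimensional controller construction}\label{sec4A}
Assume (F) and (S$_\delta$), and take $F,\mathbf b,\mathbf c$ from Lemma~\ref{lem1}. Put $\tilde A_{ij}=A_{ij}+B_iFC_j$, so that $\tilde A_{22}=A$, and
\[
A_0=\tilde A_{11}-\tilde A_{12}A^{-1}\tilde A_{21},\quad B_0=B_1-\tilde A_{12}A^{-1}B_2,\quad C_0=C_1-C_2A^{-1}\tilde A_{21},\quad D_0=-C_2A^{-1}B_2 .
\]
Hautus conditions are invariant under static output feedback. By block elimination, (S$_\delta$) is equivalent to the Hautus conditions for $(A_0,B_0,C_0)$ in $\Rea s\ge-\delta$. Since $A_0-A_{11}\in\mathcal L(H_1,\mathcal X_1)$, the operator $A_0$ has finitely many eigenvalues in each right half-plane. In particular, (S$_0$) implies (S$_\delta$) for some $\delta>0$. From now on, $\delta>0$.

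The next lemma is a form of the known finite-dimensional compensator design for parabolic systems (cf.\ \cite{Sak,KF}).

\begin{lemma}\label{lem4}
There are matrices $A_c,B_c,C_c$ and a constant $c$ such that, for every weight, the solutions of
\begin{equation}\label{slowloop}
\dot z=A_0z+B_0C_c\zeta+f_0,\qquad\dot\zeta=A_c\zeta+B_c(C_0z+D_0C_c\zeta+n_0),\qquad\zeta(0)=0,
\end{equation}
satisfy $[z]+[\zeta]\le c(\|z(0)\|/W(0)+[f_0]+[n_0])$.
\end{lemma}

Let $h,\theta\in(0,1]$ and $t^h=h\lfloor t/h\rfloor$. The sampling instants are $t_0=0$ and
\begin{equation}\label{ETM}
t_{k+1}=\min\{t>t_k:\ t\in h\mathbb N\ \text{ or }\ |y(t)-y(t_k)|\ge\theta\mu(t_k)\},
\end{equation}
where $\mu(t_k)$ is the value after all updates at $t_k$. Let $\hat y(t)=y(t_k)$ on $[t_k,t_{k+1})$. We propose the controller
\begin{equation}\label{ctrl}
u(t)=F\hat y(t)+C_c\zeta(t^h)+\mathbf bw(t),\qquad\dot\zeta(t)=A_c\zeta(t)+B_cy(t^h),\qquad\zeta(0)=0,
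\end{equation}
where the supervisor generates $w$ and $\mu$ from $\eta=\mathbf c^{\mathrm T}\hat y$.

The values $\zeta(jh)$ obey a linear recursion, and the supervisor acts only at the instants $t_k$. Thus $u$ is constant between samples. The controller stores a fixed number of real variables and bounded counters, and $\eps$ appears nowhere in it.

\subsection{Well-posedness of the closed-loop system}
We first check that the supervisor makes finitely many steps at each $t_k$. A run that starts at $t_k$ either waits or is aborted there. So an infinite loop would need infinitely many failed rounds, with $\eta$ and $\hat o$ fixed and $\mu\to\infty$. For large $\mu$, the first run of the trial with $\chi_i=0$ receives a value of modulus at most $\kappa$. Apply Theorem~\ref{thm1} with $x(0)=0$ and $n$ equal to this value. By causality, the run neither stops nor is aborted at $t_k$, so the loop ends.

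Since $y$ is continuous and $\mu(t_k)>0$, we have $t_{k+1}>t_k$. The solution is therefore uniquely defined, step by step, on $[0,t_\infty)$, where $t_\infty=\lim t_k$. We show below that $t_\infty=\infty$.

\subsection{Stability analysis of the closed-loop system}
Let $\eps\le h$ be admissible, with $\delta h$ small. Fix $t_*<t_\infty$ and use the weight
\[
W(t)=\ee^{-\delta t}(\|z_0\|+\|v_0\|+\mu_0)+\sup_{[0,t_*]}\|f\| .
\]
Put $Z=\col\{z,\zeta\}$, with $Z=0$ for $t<0$, and define the finite numbers
\[
\mathcal N=1+[Z]+[v]+[\mu],\qquad\mathcal E=1+(h^\vartheta+\theta)\mathcal N .
\]
We will prove $\mathcal N\le c\mathcal E$. All constants below are independent of $h,\theta,\eps,t_*$ and the data.

By \eqref{floor}, \eqref{ETM} and \eqref{ctrl}, we have $|\hat y-y|\le\theta\mu$ and $[y]+[u]+[\dot\zeta]\le c\mathcal N$. Write the first equation of \eqref{plant} as $\dot z=(A_{11}-\lambda I)z+\phi$, where the spectrum of $A_{11}-\lambda I$ lies in $\Rea s<-\delta$ and $[\phi]\le c\mathcal N$. The free response is bounded by $cW$. By \eqref{smooth}, the forced response changes by at most $ch^\vartheta\mathcal NW$ over a time $h$. Therefore
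\begin{equation}\label{holder}
\|Z(t)-Z(s)\|\le c\mathcal EW(t),\qquad t-h\le s\le t .
\end{equation}
The average $\bar Z(t)=\col\{\bar z,\bar\zeta\}=\frac1h\int_{t-h}^tZ(s)\mathrm ds$ thus satisfies
\begin{equation}\label{avg}
\bar Z(0)=0,\qquad[Z-\bar Z]+h[\dot{\bar Z}]\le c\mathcal E .
\end{equation}
Moreover, \eqref{ctrl} and \eqref{holder} give
\[
u=F(C_1z+C_2v)+C_c\zeta+\mathbf bw+\tilde u,\qquad[\tilde u]\le c\mathcal E .
\]

\emph{Fast part.} The quasi-steady state is $\Pi Z=-A^{-1}(\tilde A_{21}z+B_2C_c\zeta)$. The deviation $v_f=v-\Pi\bar Z$ satisfies
\[
\eps\dot v_f=Av_f+Bw+\phi_f,\qquad v_f(0)=v_0,\qquad\phi_f=A\Pi(\bar Z-Z)+B_2\tilde u+f_2-\eps\Pi\dot{\bar Z}.
\]
By \eqref{avg} and $\eps\le h$, we have $[\phi_f]\le c\mathcal E$. Choose a bounded functional $K_f$ such that $A+BK_f$ is exponentially stable, and let
\[
\eps\dot v_1=(A+BK_f)v_1+\phi_f,\qquad v_1(0)=v_0 .
\]
By \eqref{filter}, $[v_1]\le c\mathcal E$. Then $x=v_f-v_1$ and $\eta=\mathbf c^{\mathrm T}\hat y$ satisfy \eqref{offset} with
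\[
d=-K_fv_1,\qquad o=\mathbf c^{\mathrm T}(C_1\bar z+C_2\Pi\bar Z),\qquad n=Cv_1+\mathbf c^{\mathrm T}\big(C_1(z-\bar z)+f_3+\hat y-y\big).
\]
Here $[d]+[n]+h[\dot o]\le c\mathcal E$. Proposition~\ref{prop3}, with the weight $c\mathcal EW$, and the identity $v-\Pi Z=x+v_1+\Pi(\bar Z-Z)$ yield
\begin{equation}\label{fastbound}
[\mu]+[w]+[v-\Pi Z]\le c\mathcal E .
\end{equation}

\emph{Slow part.} The pair $(z,\zeta)$ satisfies \eqref{slowloop} with
\[
f_0=\tilde A_{12}(v-\Pi Z)+B_1(\mathbf bw+\tilde u)+f_1,\qquad n_0(t)=y(t^h)-C_0z(t)-D_0C_c\zeta(t).
\]
Since $y=C_0z+D_0C_c\zeta+C_2(v-\Pi Z)+f_3$, the bounds \eqref{holder} and \eqref{fastbound} give $[f_0]+[n_0]\le c\mathcal E$. By Lemma~\ref{lem4}, $[Z]\le c\mathcal E$.

Combining the two parts, we obtain $\mathcal N\le c_2+c_2(h^\vartheta+\theta)\mathcal N$ with a fixed $c_2$. Choose $h$ and $\theta$ so small that also
\begin{equation}\label{small}
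c_2(h^\vartheta+\theta)\le\tfrac12 .
\end{equation}
Then $\mathcal N\le2c_2$. Evaluating at $t=t_*$ gives \eqref{ISS} on $[0,t_\infty)$.

Finally, suppose that $t_\infty<\infty$. Then $u$ is bounded, so $y$ extends continuously to $[0,t_\infty]$. But by \eqref{floor} and \eqref{ETM}, $|y(t_{k+1})-y(t_k)|\ge\theta\mu_02^{-t_\infty/h}$ for all but finitely many $k$. This is a contradiction, so there is no Zeno behavior.

\subsection{Main results}
Together with Proposition~\ref{prop1}, the above analysis proves our main theorem.

\begin{theorem}\label{thm2}
Consider system \eqref{plant}, where $A_{11}$ and $A_{22}$ have compact resolvents and generate analytic semigroups, and the other operators are as in Section~\ref{sec2}. The following are equivalent.

{\bf 1)} The fast system and the slow descriptor system are stabilizable and detectable, that is, (F) and (S$_0$) hold.

{\bf 2)} There are $M,\delta,\mu_0>0$ such that, for every small enough constant $\eps>0$, some controller achieves \eqref{ISS}. This controller may depend on $\eps$ and may be nonlinear, time-varying and infinite-dimensional.

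{\bf 3)} There are $M,\delta,h>0$ and one finite-dimensional sampled-data controller \eqref{ETM}, \eqref{ctrl} that achieves \eqref{ISS}, without Zeno behavior, for every initial scale $\mu_0>0$ and every admissible function $\eps(t)\in(0,h]$.

In {\bf 3)}, one can take any $\delta>0$ for which (S$_\delta$) holds, and $|\zeta|+\mu$ obeys the same bound as the state.
\end{theorem}

Indeed, this section proves {\bf 1)} $\Rightarrow$ {\bf 3)}, the implication {\bf 3)} $\Rightarrow$ {\bf 2)} is immediate, and {\bf 2)} $\Rightarrow$ {\bf 1)} is Proposition~\ref{prop1}.

\begin{remark}
The theorem includes systems with no slow part. In that case, a rescaling of time removes the smallness of $h$. Hence, for any stabilizable and detectable matrices $(A,B,C)$ and any $h>0$, one controller achieves \eqref{ISS} for $\eps(t)\dot v=Av+Bu+f_2$, $y=Cv+f_3$ and all admissible $\eps(t)\le h$.
\end{remark}

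\begin{remark}
In \cite{WF}, the fast sampling rate of the control is set from $\eps$. In \eqref{ETM}, the fast samples are generated by the motion of the output, and the controller is assumed to react without delay. The controller also excites the plant on purpose, even from the zero state. This is why \eqref{ISS} contains $\mu_0$, which can be chosen arbitrarily small without changing $M$ or $\delta$.
\end{remark}

\section{Examples}
Consider the system studied in \cite{WF}, with $\alpha\beta\ne0$ and $x\in(0,1)$:
\begin{equation}\label{ex}
\begin{split}
&z_t=z_{xx}-\rho z+\alpha v,\qquad\eps v_t=v_{xx}-\gamma v+\beta z,\\
&z_x(0,t)=v_x(0,t)=0,\qquad z_x(1,t)=u_1(t),\qquad v_x(1,t)=u_2(t),\\
&y_z=\langle c_z,z\rangle,\qquad y_v=\langle c_v,v\rangle,\qquad c_z,c_v\in L^2(0,1).
\end{split}
\end{equation}
It has the form \eqref{plant} with $H_i=L^2(0,1)$, $\mathcal X_i=H^1(0,1)^*$ and $a=\frac12$. Let $\lambda_n=(n-1)^2\pi^2$, $\phi_1=1$ and $\phi_n=\sqrt2\cos((n-1)\pi x)$ for $n\ge2$. Put $b_n=\phi_n(1)\neq0$, $c_{z,n}=\langle c_z,\phi_n\rangle$ and $c_{v,n}=\langle c_v,\phi_n\rangle$.

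Condition (F) holds if and only if $c_{v,n}\ne0$ whenever $\lambda_n+\gamma\le0$. For $\gamma\le0$, it fails if $u_2$ or $y_v$ is removed. So the fast actuator and sensor used in \cite{WF} are then necessary for \eqref{ISS} to hold uniformly.

For given $s$, at most two indices $n$ satisfy
\begin{equation}\label{char}
(s+\lambda_n+\rho)(\lambda_n+\gamma)=\alpha\beta .
\end{equation}
The right and left kernels of $s\mathbf E-\mathbf A$ are spanned by the corresponding vectors $(\lambda_n+\gamma,\beta)\phi_n$ and $(\lambda_n+\gamma,\alpha)\phi_n$. With both inputs, the slow system is therefore always stabilizable. It is detectable if and only if, for each $s\ge0$, the vectors $(c_{z,n}(\lambda_n+\gamma),\beta c_{v,n})$ with $n$ satisfying \eqref{char} are linearly independent. Theorem~\ref{thm2} thus settles uniform ISS stabilization of \eqref{ex} for all parameter values.

Now take the nonstandard example of \cite{WF}:
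\[
\alpha=-8,\qquad\beta=10,\qquad\rho=-3\pi,\qquad\gamma=-\pi^2,
\]
with $c_v$ the indicator function of $[0.4,0.9]$. The fast eigenvalues in $\Rea s\ge0$ are $\pi^2$ and $0$. The only nonzero entry of the fast transfer matrix is $\sum_nb_nc_{v,n}/(s+\lambda_n+\gamma)$. Its residues at these two poles are
\[
b_1c_{v,1}=\tfrac12,\qquad b_2c_{v,2}=\tfrac2\pi(\sin0.4\pi-\sin0.9\pi)>0 .
\]
Hence it has a zero $\sigma_-\in(0,\pi^2)$, with exactly one fast eigenvalue to its right. By Proposition~\ref{prop2}, no proper LTI controller stabilizes this plant for all small $\eps$, even with both actuators and both sensors.

On the other hand, \eqref{char} has the root $3\pi+80/\pi^2$ for $n=1$, no root for $n=2$, and roots below $3\pi-4\pi^2<-30$ for $n\ge3$. Since $c_{v,1},c_{v,2}\ne0$, conditions (F) and (S$_{30}$) hold with $u_2$ and $y_v$ alone. By Theorem~\ref{thm2}, one controller using only this actuator and this sensor achieves \eqref{ISS} with $\delta=30$, for all small enough admissible $\eps(t)$.

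\section{Conclusions}
We characterized the linear SP parabolic systems with compact resolvents for which output feedback can achieve exponential ISS uniformly in small $\eps$. Whenever this is possible with a known constant $\eps$, it is possible with one finite-dimensional event-triggered controller for unknown time-varying $\eps(t)$. Designs with moderate constants, computable bounds on $h$, and extensions to hyperbolic fast dynamics remain open.

\appendix
\subsection{Proof of Proposition \ref{prop1}}
Throughout, $\Rea s\ge0$, $\omega=\operatorname{Im}s$ and $\tau=t/\eps$. By \eqref{smooth}, if $z_0=0$, $f_1=0$ and $u,v$ are bounded uniformly in $\eps$ on a bounded $\tau$-interval, then $z\to0$ uniformly on it as $\eps\to0$. The operators $sI-A_{22}$ and $s\mathbf E-\mathbf A$ are Fredholm. So a failure of surjectivity in (F) or (S$_0$) gives a nonzero annihilating functional.

\emph{Fast stabilizability.} Suppose that $\psi\ne0$, $\psi(sI-A_{22})=0$ and $\psi B_2=0$. Take a real $q$ with $\psi q\neq0$, let $f_2=q\cos\omega\tau$, and let all other data be zero. By \eqref{ISS}, $u$ and $v$ are bounded uniformly in $\eps$ and $t$. Also $(\psi v)'=s\psi v+\psi A_{21}z+\psi f_2$. As $\eps\to0$, $\psi v$ therefore tends to $\psi q\int_0^\tau\ee^{s(\tau-r)}\cos(\omega r)\,\mathrm dr$. This is unbounded in $\tau$, a contradiction.

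\emph{Slow stabilizability.} Suppose that $(\psi_1,\psi_2)\ne0$ annihilates $[s\mathbf E-\mathbf A,\mathbf B]$. Then $\psi_1\ne0$, since otherwise $\psi_2$ annihilates $[A_{22},B_2]$. For $f=0$, the function $q=\psi_1z+\eps\psi_2v$ satisfies $\dot q=sq-\eps s\psi_2v$. Since $v$ is uniformly bounded, $\psi_1z(t)\to\ee^{st}\psi_1z_0$ as $\eps\to0$. For $\psi_1z_0\ne0$ and large $t$, this contradicts \eqref{ISS}.

For detectability, let $X=(z,v)$ solve \eqref{plant} with $u=0$, and let $(X^0,u^0)$ be a closed-loop solution with zero data. Then $(X^0+kX,u^0)$ is a closed-loop solution for the disturbance $k(f_1,f_2,-\mathbf CX)$, because the controller sees the same output. Apply \eqref{ISS}, divide by $k$ and let $k\to\infty$. This gives
\begin{equation}\label{OSS}
\|X(t)\|\le c\ee^{-\delta t}\|X(0)\|+c\sup_{[0,t]}\big(\|f_1\|+\|f_2\|+|\mathbf CX|\big),
\end{equation}
with $c$ independent of $\eps$. By linearity, it extends to complex solutions.

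\emph{Fast detectability.} Suppose that $q\neq0$, $A_{22}q=sq$ and $C_2q=0$. Put $v=q\int_0^\tau\ee^{s(\tau-r)+\mathrm i\omega r}\mathrm dr$, so that $\|v\|\ge\tau\|q\|$. Let $z$ solve the first equation of \eqref{plant} with $z_0=0$, $u=0$, $f_1=0$. Then $(z,v)$ is a solution for $f_2=\ee^{\mathrm i\omega\tau}q-A_{21}z$, and $\mathbf CX=C_1z$. Letting $\eps\to0$ in \eqref{OSS} at fixed $\tau$ gives $\tau\le c$ for every $\tau$, a contradiction.

\emph{Slow detectability.} Suppose that $X_*=(z_*,v_*)\ne0$, $(s\mathbf E-\mathbf A)X_*=0$ and $\mathbf CX_*=0$. Then $\ee^{st}X_*$ is a solution for $f_1=0$, $f_2=\eps s\ee^{st}v_*$. Letting $\eps\to0$ in \eqref{OSS} gives $|\ee^{st}|\le c\ee^{-\delta t}$ for all $t$, a contradiction.

\subsection{Proof of Proposition \ref{prop2}}
Recall that $\|(sI-A_{ii})^{-1}\|_{\mathcal X_i\to H_i}=O(s^{a-1})$ as $s\to+\infty$. Fix $\sigma_+>\sigma_-$ to the right of the spectrum of $A_{22}$, so large that $\|(\sigma_+I-A_{22})^{-1}B_2\mathcal K(s)C_2\|\le\frac12$ for all large $s$. Put $s=\sigma/\eps$ with $\sigma\in[\sigma_-,\sigma_+]$. For small $\eps$, the upper left block of \eqref{pencil} has an inverse of norm $O(\eps^{1-a})$. After eliminating $z$, \eqref{pencil} has a nontrivial kernel if and only if
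\[
\mathcal T(\sigma)=(\sigma_+I-A_{22})^{-1}\big(\sigma I-A_{22}-B_2\mathcal K(\sigma/\eps)C_2-\Delta_\eps(\sigma)\big)
\]
does. Here $\Delta_\eps$ is continuous and tends to zero in $\mathcal L(H_2,\mathcal X_2)$, uniformly in $\sigma$.

Each $\mathcal T(\sigma)$ is a real compact perturbation of the identity on $H_2$. If such an operator is invertible, its Leray--Schauder index is $(-1)^k$, where $k$ is the total algebraic multiplicity of its negative eigenvalues. The index is constant along continuous paths of such invertible operators \cite[\S8]{Dei}.

For small $\eps$, $\|\mathcal T(\sigma_+)-I\|<1$, so the index at $\sigma_+$ is $1$. At $\sigma_-$, up to a term tending to zero, $\mathcal T=\mathcal T_0(I-\mathcal U)$, where
\[
\mathcal T_0=(\sigma_+I-A_{22})^{-1}(\sigma_-I-A_{22}),\qquad\mathcal U=(\sigma_-I-A_{22})^{-1}B_2\mathcal K(\sigma_-/\eps)C_2 .
\]
By hypothesis, $\mathcal U^2=0$. So $I-r\mathcal U$ has the uniformly bounded inverse $I+r\mathcal U$ for $r\in[0,1]$, and $\mathcal T(\sigma_-)$ has the index of $\mathcal T_0$. The negative eigenvalues of $\mathcal T_0$ correspond to the eigenvalues of $A_{22}$ in $(\sigma_-,\sigma_+)$, so this index is $-1$. Hence some $\mathcal T(\sigma)$ is not invertible, and it has a nontrivial kernel by the Fredholm alternative.

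\subsection{Proof of Lemma \ref{lem1}}
Start with $A=A_{22}$, and let $\Sigma$ be the finite set of its eigenvalues in $\Rea s\ge0$. By (F), all real $\mathbf b,\mathbf c$ outside finitely many proper subspaces satisfy
\begin{equation}\label{generic}
B_2\mathbf b\notin\operatorname{Ran}(sI-A),\qquad\mathbf c^{\mathrm T}C_2\ne0\ \text{ on }\ker(sI-A),\qquad s\in\Sigma .
\end{equation}
Let $\tilde A=A+kB_2\mathbf b\mathbf c^{\mathrm T}C_2$ with $k\ne0$. For $s\in\Sigma$, \eqref{generic} gives $\ker(sI-\tilde A)=\ker(sI-A)\cap\ker\mathbf c^{\mathrm T}C_2$, so the dimension drops by one. For any other $s$ with $\Rea s\ge0$, the kernel lies in the span of $(sI-A)^{-1}B_2\mathbf b$. If $A$ is invertible, so is $\tilde A$ for small $k$. Condition (F) is preserved.

After finitely many such steps, $A$ is invertible and all its eigenvalues in $\Rea s\ge0$ have geometric multiplicity one. Since $sI-A$ has Fredholm index zero, one more choice of $\mathbf b,\mathbf c$ as in \eqref{generic} gives (F) for \eqref{triple}.

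\subsection{Proof of Lemma \ref{lem2}}
By induction, it suffices to treat one stage, of duration $S$. Let $Y$ and $\bar Y$ be the outputs of the given and the reference schedule, with the input held on $[0,S+1]$. They are continuous, and analytic for $\tau>0$. As long as the reference value is applied on this interval, $|\eta-\bar Y|\le ce$ and $|\eta-Y|\le cr$. Assume $Y'(S)>0$; the other sign is symmetric. Choose small $\iota,c_*>0$ such that $\bar Y'\ge c_*$ on $[S-2\iota,S+\iota]$ for small $r$.

The function $Y$ is constant on no interval and has at most countably many critical values. Choose a uniform grid of levels that avoids these values and $Y(0)$. Make it so fine that $Y$ takes two different grid values on $(S-2\iota,S-\iota)$, and on each prescribed subinterval. By shrinking these subintervals and $\iota$, we may assume that they lie before $S-2\iota$.

List the grid levels in the order in which $Y$ visits them, omitting immediate repetitions. End the list at an entry that occurs in $(S-2\iota,S-\iota)$. The list is finite by uniform continuity. For each entry, wait until $\eta$ is at least that level if $Y$ reaches it from below, and at most that level otherwise.

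Between consecutive entries, $Y$ stays strictly on one side of the next level, and then crosses it with nonzero slope. By induction along the list, the end of each wait tends to its nominal time as $\sup|\eta-Y|\to0$. So for small $r$, a wait ends in each prescribed subinterval, and the last one ends in $(S-2\iota,S-\iota)$.

Add the instruction ``wait until $\eta\ge\bar Y(S)$''. It ends within $ce/c_*$ of $S$. The reference trajectory is Lipschitz in $H$ near $S$, so the end state is within $Le$ of the reference end state. Only the input value and this last level depend on the reference, and they do so linearly.

\subsection{Proof of Lemma \ref{lem3}}
Let $k=\dim\mathcal R$ and $J=2k$. Let $\varphi(\tau)=\int_0^\tau\ee^{Ar}PB\,\mathrm dr$. Its $k$ coordinates in $\mathcal R$ are linearly independent exponential polynomials. Take times $0=s_0<s_1<\dots<s_J$, and let the input, starting from zero, jump by $\Delta_i$ at $s_i$ for $i<J$. The terminal constraint and the left derivatives of the output at $s_j$ are
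\begin{equation}\label{constraint}
\ee^{As_J}x_0+\sum_{i<J}\varphi(s_J-s_i)\Delta_i=x_1,\qquad l_j(\Delta)=CA\ee^{As_j}x_0+\sum_{i<j}g(s_j-s_i)\Delta_i .
\end{equation}
We choose the times so that the following quantities are nonzero:
\begin{itemize}
\item[(a)] $\det[\varphi(s_J-s_i)]_{i=k}^{J-1}$, and $g(s_j)$ for $1\le j\le k$;
\item[(b)] in Case II, $\det[\col\{g(s_j-s_i),\varphi(s_J-s_i)\}]_{i=0}^{k}$ for $k<j\le J$;
\item[(c)] in Case I, $\det[\varphi(s_k-s_i)]_{i=0}^{k-1}$, and $CA\ee^{A(s_j-s_J)}x_1$ for $k<j\le J$.
\end{itemize}
Each is analytic on the connected set of ordered times, so it suffices that none vanishes identically. For the determinants, this holds because linearly independent functions have a nonsingular matrix of values at suitable distinct points, and only differences of times occur. In (b), independence holds because $g$ is not an exponential polynomial. For the other quantities, use $g\not\equiv0$ and $CAx_1\ne0$.

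By (a), $P\Gamma$ is onto $\mathcal R$, and the constraint defines an affine space $\mathcal V$ on which $\Delta_0,\dots,\Delta_{k-1}$ are free. Hence $l_j$ is nonconstant on $\mathcal V$ for $j\le k$. Let $j>k$. In Case II, $l_j$ is nonconstant on $\mathcal V$ by (b). In Case I, (c) lets us reach $\ee^{A(s_k-s_J)}x_1$ at time $s_k$ and apply zero input afterwards. This is a point of $\mathcal V$ at which $l_j=CA\ee^{A(s_j-s_J)}x_1\neq0$. Thus no $l_j$ vanishes identically on $\mathcal V$, and at some point of $\mathcal V$ all of them are nonzero.

\subsection{Proof of Lemma \ref{lem4}}
Let $P_u$ be the spectral projection of $A_0$ for $\Rea s\ge-\delta$. The corresponding finite-dimensional system $(A_u,B_u,C_u)$ is minimal. Choose $K_u,L_u$ so that $A_u+B_uK_u$ and $A_u-L_uC_u$ have their spectra in $\Rea s<-\delta$.

Let $g_s(t)=C_0\ee^{A_0t}(I-P_u)B_0$. By \eqref{smooth}, $\ee^{\delta t}g_s\in L^1(0,\infty)$. The functions $\ee^{-kt}$, $k\in\mathbb N$, span a dense subspace of $L^1(0,\infty)$. So for any $\iota>0$ there is a finite-dimensional $g_a(t)=C_a\ee^{A_at}B_a$, with the spectrum of $A_a$ in $\Rea s<-\delta$, such that $\int_0^\infty\ee^{\delta t}|g_s-g_a|\,\mathrm dt\le\iota$.

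Write $y_s$ for the signal multiplied by $B_c$ in \eqref{slowloop}. Define the compensator, with state $\zeta=\col\{\zeta_u,\zeta_a\}$ and output $u_s=C_c\zeta=K_u\zeta_u$, by
\[
\dot\zeta_a=A_a\zeta_a+B_au_s,\qquad\dot\zeta_u=A_u\zeta_u+B_uu_s+L_u(y_s-D_0u_s-C_a\zeta_a-C_u\zeta_u).
\]
The pair $(P_uz,\zeta_u)$ forms the usual observer-based loop. It has its spectrum in $\Rea s<-\delta$ and does not depend on $g_a$. It is driven by $f_0$, by $n_0$, by the response of $(I-P_u)z$ to $z(0)$ and $f_0$, and by $(g_s-g_a)*u_s$. By \eqref{filter},
\[
[P_uz]+[\zeta_u]+[u_s]\le c\big(\|z(0)\|/W(0)+[f_0]+[n_0]+\iota[u_s]\big),
\]
with $c$ independent of $\iota$. Take $c\iota\le\frac12$ to absorb the last term. Then \eqref{filter} also bounds $(I-P_u)z$ and $\zeta_a$.

\end{document}
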